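# A quasi-Newton SQP algorithm for minimax problems with an explicit superlinear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an SQP algorithm for minimizing the maximum of $m$ smooth functions of $n$ variables. It uses first derivatives, one quasi-Newton matrix and three convex quadratic programs per iteration, and all its accumulation points are K–T points. Suppose that the Hessians are Lipschitz near an accumulation point, and that the strong second-order sufficient condition holds there for every multiplier. Then the convergence is Q-superlinear and obeys an explicit local error bound, without linear independence, strict complementarity or any hypothesis on the matrices. For strongly convex functions with bounded Lipschitz Hessians the bound is global. The relative gap after $k$ iterations is then at most $(C\ln s/\sqrt s)^k$, where $s=3+k/(n+n\lceil\log_2m\rceil)$ and $C$ depends only on the convexity modulus and on derivative bounds.

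*Keywords:* Minimax problem; SQP algorithm; Quasi-Newton method; Degeneracy; Non-asymptotic superlinear rate

## 1. Introduction

We study the problem

$$\min_{x\in R^n}\ f(x)=\max_{1\le j\le m}f_j(x)\tag{1.1}$$

with smooth functions $f_j$. Let $\Delta$ be the unit simplex of $R^m$ and $L(x,\lambda)=\sum_j\lambda_jf_j(x)$. Derivatives of $L$ are taken in $x$. A point $x$ is a K–T point with multiplier $\lambda$ if

$$\lambda\in\Delta,\qquad \nabla L(x,\lambda)=0,\qquad L(x,\lambda)=f(x).\tag{1.2}$$

SQP methods for (1.1), such as that of Han [2], take their direction from the quadratic program (QP)

$$\min\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)-f(x^k)+\nabla f_j(x^k)^Td\le z,\quad j=1,\dots,m.\tag{1.3}$$

In [1], Zhu, Cai and Jian correct this direction by a linear system and prove that $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. Their Theorem 4.6 assumes linear independence, strict complementarity, second-order sufficiency and a nonsingular Lagrangian Hessian. It also assumes that the matrices $H_k$ are uniformly positive definite, converge, and satisfy a Dennis–Moré condition. It does not say how fast the error ratios decrease, or when they start to do so.

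Several of these assumptions can be weakened. Stabilized SQP methods [3–5] converge superlinearly near a multiplier that satisfies second-order sufficiency. A local quasi-Newton version is given in [6], a globalization in [7], and recent refinements in [8,9]. These results are asymptotic. They rest on error bounds for the K–T system, whose constants deteriorate when a problem is nearly degenerate. The superlinear analysis of the recent quasi-Newton minimax method [10] is also asymptotic, and uses affine independence. Methods with higher-order models [11–14] avoid such regularity assumptions and can have order above one. However, they need a separate Hessian for each function in the model, and their subproblems are not QPs.

Explicit superlinear bounds for quasi-Newton methods are known for smooth strongly convex functions [15,16] and for sums of a smooth and a simple nonsmooth function [17]. There, a single Hessian has to be learned. In (1.1) the relevant Hessian depends on a multiplier, which may be nonunique and may appear to change at arbitrarily small scales. To our knowledge, no explicit superlinear bound that is unaffected by degeneracy is available for a quasi-Newton SQP method. For the basic iteration (1.3) none exists, even with exact Lagrangian Hessians (Example 4.9).

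This work proves such a bound for a new algorithm. Put

$$D=1+\lceil\log_2m\rceil,\qquad N=nD,\qquad s_k=3+k/N .$$

Assume that the Hessians are Lipschitz near a K–T point $x^*$, and that the strong second-order sufficient condition holds for every multiplier at $x^*$. Theorem 4.7 shows that once $\|x^{k_0}-x^*\|\le1/C$, the convergence is Q-superlinear and

$$\sum_{i=k_0}^{k-1}\frac{\|x^{i+1}-x^*\|^2}{\|x^i-x^*\|^2}\le CN\sqrt{s_k}\,\ln s_k\qquad(k>k_0).\tag{1.4}$$

Here $C$ is polynomial in one number $\kappa$, which bounds the derivatives and quantifies the second-order condition for approximate multipliers. For strongly convex $f_j$ with bounded Lipschitz Hessians, Corollary 4.8 gives, from every starting point,

$$f(x^k)-f(x^*)\le\Big(\frac{C\ln s_k}{\sqrt{s_k}}\Big)^k\big(f(x^0)-f(x^*)\big)\qquad(k\ge1).\tag{1.5}$$

In this case $C$ depends only on the convexity modulus and on derivative bounds. For fixed values of these constants, the superlinear phase therefore begins after $O(nD)$ iterations, however degenerate the solution is.

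These results have a price. Compared with [1], we need Lipschitz rather than continuous Hessians, and three QPs rather than one. For nonconvex problems we do not bound $k_0$, and our second-order condition is stronger than that of the local theory in [5,6]. For $m=1$, the bounds of [15,16] have a better exponent.

The algorithm combines the step of [2], a piecewise quadratic version of entropy smoothing [18], and a projected least-change update in the spirit of [16,19]. Comparison with a moving matrix is an idea from online learning [20]. The main point of our analysis is that the regularized multipliers have quadratic variation $O(D)$ over all scales together. This replaces the error bound for the multipliers, and it allows one matrix to follow the Lagrangian Hessian.

## 2. Description of the algorithm

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. One assumption is in force everywhere.

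**H 2.1.** Each $f_j$ is of class $C^1$ on $R^n$.

Let $(z(x),p(x))$ denote the solution of

$$\min\ z+\tfrac12\|p\|^2\quad\text{s.t.}\quad f_j(x)-f(x)+\nabla f_j(x)^Tp\le z,\quad j=1,\dots,m.\tag{2.1}$$

Set

$$\eta_k=\frac1{\sqrt{s_k}\,\ln s_k},\qquad\alpha_k=s_k^{-1/8}.$$

Let $\Pi_k$ be the Frobenius projection onto the symmetric matrices with spectrum in $[\alpha_k,1/\alpha_k]$. It is computed by clipping eigenvalues. The algorithm needs no constants of the problem other than $n$ and $m$.

**Algorithm B.**

*Step 0. Initialization.* Choose $x^0\in R^n$. Set $H_0=I$ and $k=0$.

*Step 1. Computation of the directions.*

1.1. Compute $(z_k,p^k)=(z(x^k),p(x^k))$. If $p^k=0$, stop. Otherwise set
$$\bar x^k=x^k+p^k,\qquad\sigma_k=\|p^k\|^2/\eta_k.$$

1.2. Solve the following QP in $(z,d,\xi)$, where $0\le i\le D-1$ and $1\le j\le m$:

$$\begin{aligned}\min\quad&z+\tfrac12d^TH_kd+\frac{\sigma_k}{2m}\sum_{i,j}2^i\xi_{ij}^2\\ \text{s.t.}\quad&f_j(\bar x^k)+\nabla f_j(\bar x^k)^Td\le z+\sigma_k(i+\xi_{ij})\quad\text{for all }i,j.\end{aligned}\tag{2.2}$$

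Let $d^k$ be the resulting direction, and let $\mu_j^k$ be the sum over $i$ of the multipliers of the constraints $(i,j)$.

1.3. Set $y^k=\bar x^k+d^k$ and $\bar y^k=y^k+p(y^k)$.

*Step 2. Line search and selection.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$f(x^k+tp^k)\le f(x^k)+\tfrac12tz_k.\tag{2.3}$$

The candidates are $x^k+t_kp^k$ and $\bar x^k$, together with $\bar y^k$ if $\|\bar y^k-x^k\|\le\|p^k\|^{1/2}$. Let $x^{k+1}$ be a candidate with the least value of $f$.

*Step 3. Matrix update.* With $g^k=\nabla L(y^k,\mu^k)$ and $\nu_k=\|d^k\|^2+\|p^k\|^2$, set

$$H_{k+1}=\Pi_{k+1}\Big(H_k+\frac{g^k(d^k)^T+d^k(g^k)^T}{2\nu_k}\Big).\tag{2.4}$$

Increase $k$ by one and return to Step 1.

## 3. Global convergence of the algorithm

We first check that the algorithm is well defined. The function

$$\psi(t)=\frac1m\sum_{i=0}^{D-1}2^i(t-i)_+$$

is an increasing bijection of $[0,\infty)$. Using its inverse there, define

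$$R(\lambda)=\sum_{j=1}^m\int_0^{\lambda_j}\psi^{-1}(t)\,dt .$$

**Lemma 3.1.** *For $\lambda,\mu\in\Delta$ we have $0\le R(\lambda)\le D$, $\|\nabla R(\lambda)\|_\infty\le D$, and*

$$\langle\nabla R(\lambda)-\nabla R(\mu),\lambda-\mu\rangle\ge\tfrac13\|\lambda-\mu\|_1^2.\tag{3.1}$$

**Proof.** Since $\psi(D)\ge2^{D-1}/m\ge1$, we have $0\le\psi^{-1}\le D$ on $[0,1]$. This gives the first two bounds.

For $t\in(i,i+1)$ with $0\le i<D$, we have $\psi'(t)=(2^{i+1}-1)/m$ and $\psi(t)\ge(2^i-1)/m$. Hence $\psi'\le2\psi+1/m$. Let $h=\lambda-\mu$. At all but finitely many points $\omega$ of the segment $[\mu,\lambda]$, the second derivative of $R$ in the direction $h$ is therefore at least

$$\sum_j\frac{h_j^2}{2\omega_j+1/m}\ge\frac{\|h\|_1^2}3,$$

by the Cauchy–Schwarz inequality. Integration gives (3.1). ∎

**Lemma 3.2.** *The QP (2.2) has a solution. Put $l_j=f_j(\bar x^k)+\nabla f_j(\bar x^k)^Td^k$. Then $\mu^k$ maximizes $\langle\lambda,l\rangle-\sigma_kR(\lambda)$ over $\Delta$, and*

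$$H_kd^k=-\nabla L(\bar x^k,\mu^k),\qquad\max_jl_j\le f(\bar x^k)+\sigma_kD.\tag{3.2}$$

**Proof.** The QP is feasible. By the constraint $(0,1)$, its objective is at least
$$f_1(\bar x^k)+\nabla f_1(\bar x^k)^Td+\tfrac12d^TH_kd-m\sigma_k/2.$$
It is thus bounded below, and so has a solution. Stationarity in $z$ and $d$ gives $\mu^k\in\Delta$ and the equation in (3.2).

Put $\tau_j=(l_j-z)/\sigma_k$. At the solution $\xi_{ij}=(\tau_j-i)_+$, and the multiplier of the constraint $(i,j)$ is $2^i\xi_{ij}/m$. Thus $\mu_j^k=\psi(\tau_j)$. It follows that $\tau_j\le\psi^{-1}(\mu_j^k)$, with equality when $\mu_j^k>0$. These are the optimality conditions of the stated concave maximization.

They also give $l_j\le z+\sigma_kD$ for all $j$, and

$$z\le\langle\mu^k,l\rangle=L(\bar x^k,\mu^k)-(d^k)^TH_kd^k\le f(\bar x^k).\qquad∎$$

**Theorem 3.3.** *Under H 2.1, Algorithm B is well defined and decreases $f$ at every step. If it stops, it stops at a K–T point. Otherwise every accumulation point of $\{x^k\}$ is a K–T point.*

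**Proof.** A multiplier $\lambda\in\Delta$ of (2.1) satisfies

$$p(x)=-\nabla L(x,\lambda),\qquad z(x)=L(x,\lambda)-f(x)-\|p(x)\|^2\le-\|p(x)\|^2.\tag{3.3}$$

If $p(x)=0$, then $z(x)=0$ and (1.2) holds. After elimination of $z$, problem (2.1) is strongly convex with continuous data, so $p$ and $z$ are continuous. By convexity of the maximum,

$$f(x+tp(x))\le f(x)+tz(x)+o(t)\qquad(t\downarrow0),$$

uniformly for $x$ in bounded sets. Hence the line search is finite.

Suppose that a subsequence tends to $\hat x$ with $p(\hat x)\ne0$. Along it, $t_k$ and $-z_k$ are bounded away from zero, so $f$ decreases by a fixed amount infinitely often. This contradicts $f(x^k)\downarrow f(\hat x)$. ∎

## 4. The rate of convergence

Let $x^*$ be a K–T point, $\Lambda$ its set of multipliers, and $f^*=f(x^*)$. For a number $\kappa\ge1$ define

$$c_j=f^*-f_j(x^*)\ge0,\qquad a_j=\nabla f_j(x^*),\qquad W_j=\nabla^2f_j(x^*)+\kappa a_ja_j^T .$$

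Write $c(\lambda)=\sum_j\lambda_jc_j$, and define $a(\lambda)$ and $W(\lambda)$ in the same way. The set

$$U=\{\lambda\in\Delta:\ \|a(\lambda)\|+c(\lambda)\le1/\kappa\}$$

of approximate multipliers is compact and convex, and it contains $\Lambda$. We make two further assumptions.

**H 4.1.** On the ball of radius $1/\kappa$ about $x^*$, each $f_j$ is $C^2$, $\|\nabla f_j\|\le\kappa$, $\|\nabla^2f_j\|\le\kappa$, and $\nabla^2f_j$ is $\kappa$-Lipschitz.

**H 4.2.** $W(\lambda)\succeq I/\kappa$ for all $\lambda\in U$.

**Lemma 4.1.** *Suppose that the Hessians are Lipschitz near $x^*$, and that every $u\in\Lambda$ satisfies the strong second-order sufficient condition*

$$d^T\nabla^2L(x^*,u)d>0\quad\text{for all }d\ne0\text{ such that }a_j^Td=0\text{ whenever }u_j>0.\tag{4.1}$$

*Then H 4.1 and H 4.2 hold for all large $\kappa$.*

**Proof.** H 4.1 is clear. If H 4.2 fails along $\kappa_i\to\infty$, take violating vectors $\lambda^i$ and unit directions $d^i$. Pass to limits $u$ and $d$. Then $u\in\Lambda$ and $d^T\nabla^2L(x^*,u)d\le0$. Moreover $\kappa_i\sum_j\lambda_j^i(a_j^Td^i)^2$ is bounded, so $\sum_ju_j(a_j^Td)^2=0$. This contradicts (4.1). ∎

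Under the hypotheses of [1] the multiplier is unique and strictly complementary, so (4.1) follows from the second-order condition assumed there.

**Convention.** From now on H 4.1 and H 4.2 hold. The letter $C$ denotes positive numbers bounded by universal polynomials in $\kappa$. In particular, they do not depend on $n$, $m$ or $k$. We write $A\lesssim B$ for $A\le CB$, and $O(B)$ for a quantity of norm at most $CB$.

One elementary estimate is used repeatedly. For $\|v\|\le1/\kappa$, Taylor's formula gives
$$(a_j^Tv)_+\le(f(x^*+v)-f^*)_++c_j+\kappa\|v\|^2/2.$$
Since $|t|=2t_+-t$, every $\lambda\in\Delta$ satisfies

$$\sum_j\lambda_j|a_j^Tv|\lesssim(f(x^*+v)-f^*)_++c(\lambda)+\|a(\lambda)\|^2+\|v\|^2.\tag{4.2}$$

The next lemma is an error bound of a familiar type, cf. [21]. We prove it in order to control the constants.

**Lemma 4.2.** *There is $C$ such that, if $e=\|x-x^*\|\le1/C$, then*

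$$e^2\lesssim f(x)-f^*,\qquad e\lesssim\|p(x)\|\lesssim e,\qquad f(x+p(x))-f^*\lesssim e^2.$$

*Moreover, the step size $t$ given by (2.3) at $x$ satisfies $f(x+tp(x))-f^*\le(1-1/C)(f(x)-f^*)$.*

**Proof.** Fix $u\in\Lambda$ and put $v=x-x^*$. By H 4.2 and (4.2),

$$\begin{aligned}f(x)-f^*&\ge L(x,u)-f^*=\tfrac12v^TW(u)v-\tfrac\kappa2\sum_ju_j(a_j^Tv)^2+O(e^3)\\&\ge\frac{e^2}{2\kappa}-Ce\big((f(x)-f^*)_++e^2\big).\end{aligned}$$

This proves the first estimate for small $e$.

Write $p=p(x)$, $z=z(x)$ and $M=f(x)+z$. Averaging the constraints of (2.1) with weights $u$ gives $M\ge f^*-C(e^2+e\|p\|)$. Comparison with the direction $x^*-x$ gives $M+\frac12\|p\|^2\le f^*+Ce^2$. Hence $\|p\|\lesssim e$ and $M=f^*+O(e^2)$.

Let $\bar x=x+p$, $\bar v=\bar x-x^*$, and let $\lambda$ be as in (3.3). Then

$$f(\bar x)=M+O(\|p\|^2),\qquad L(\bar x,\lambda)=M+O(\|p\|^2),\qquad\nabla L(\bar x,\lambda)=O(\|p\|).$$

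In particular $f(\bar x)-f^*\lesssim e^2$ and $\|a(\lambda)\|\lesssim e$. Also,

$$L(x^*,\lambda)=L(\bar x,\lambda)-\nabla L(\bar x,\lambda)^T\bar v+\tfrac12\bar v^T\nabla^2L(x^*,\lambda)\bar v+O(e^3).\tag{4.3}$$

Thus $c(\lambda)\lesssim e^2$ and $\lambda\in U$. By H 4.2 and (4.2),
$$\bar v^T\nabla^2L(x^*,\lambda)\bar v\ge\|\bar v\|^2/\kappa-Ce^3.$$
Since $L(x^*,\lambda)\le f^*\le f(\bar x)$, equation (4.3) yields $\|\bar v\|^2\lesssim\|p\|^2+\|p\|\|\bar v\|+e^3$. Together with $e\le\|\bar v\|+\|p\|$, this gives $e\lesssim\|p\|$.

Finally, $f(x+tp)\le f(x)+tz+\kappa t^2\|p\|^2/2$ for $t\in[0,1]$. By (3.3) the accepted step size is at least $1/(2\kappa)$. As $f(x)-f^*=-z+O(e^2)\lesssim-z$, the last assertion follows. ∎

Put $e_k=\|x^k-x^*\|$ and $\delta_k=f(x^k)-f^*$. All statements below refer to iterations that are actually performed.

**Lemma 4.3.** *There is $C$ such that, if $e_{k_0}\le1/C$, then Lemma 4.2 applies at every $x^k$ with $k\ge k_0$, and*

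$$e_{k+i}^2\lesssim\delta_{k+i}\lesssim(1-1/C)^ie_k^2\qquad(k\ge k_0,\ i\ge1).\tag{4.4}$$

*Furthermore, there is an integer $J\lesssim1$ such that $\sigma_{k+i}\le\sigma_k/2$ for all $k\ge k_0$ and $i\ge J$.*

**Proof.** If $e_k$ is small, all candidates lie within $C\sqrt{e_k}$ of $x^*$, and so in the ball of Lemma 4.2. Because $\bar x^k$ is a candidate, $\delta_{k+1}\lesssim e_k^2$. Monotonicity gives
$$e_{k+1}^2\lesssim\delta_{k+1}\le\delta_{k_0+1}\lesssim e_{k_0}^2,$$
with constants independent of $k$. By induction $e_k$ stays small, and (4.4) follows from the linear decrease in Lemma 4.2.

The last assertion follows from (4.4), from $e_k\lesssim\|p^k\|\lesssim e_k$, and from $\eta_k/\eta_{k+i}\le(1+i)^{3/2}$. ∎

Fix such a $k_0$. We now define a path of regularized multipliers, which is used only in the analysis. Let

$$q_j(v)=-c_j+a_j^Tv+\tfrac12v^TW_jv,$$

and, for $\lambda\in U$,

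$$\Phi(\lambda)=-\min_v\langle\lambda,q(v)\rangle=c(\lambda)+\tfrac12a(\lambda)^TW(\lambda)^{-1}a(\lambda).$$

The function $\Phi$ is convex and nonnegative on $U$, and it vanishes exactly on $\Lambda$. For $\sigma>0$ let $u(\sigma)$ minimize $\Phi+\sigma R$ over $U$. Let $u(0)$ minimize $R$ over $\Lambda$. Set

$$v(\sigma)=-W(u(\sigma))^{-1}a(u(\sigma)),\quad G(\sigma)=\Phi(u(\sigma)),\quad r(\sigma)=R(u(\sigma)),\quad w_k=\frac{G(\sigma_k)}{\sigma_k}.$$

Since $\nabla\Phi(u(\sigma))=-q(v(\sigma))$, optimality gives

$$\langle q(v(\sigma))-\sigma\nabla R(u(\sigma)),\ \lambda-u(\sigma)\rangle\le0\qquad(\lambda\in U).\tag{4.5}$$

**Lemma 4.4.** *For $0\le\sigma'<\sigma$,*

$$\|u(\sigma)-u(\sigma')\|_1^2\le6\big(r(\sigma')-r(\sigma)\big),\qquad G(\sigma)\le G(\sigma')+\sigma\big(r(\sigma')-r(\sigma)\big),\tag{4.6}$$

$$\|v(\sigma)\|^2+\|a(u(\sigma))\|^2+c(u(\sigma))\lesssim G(\sigma)\le\sigma D.\tag{4.7}$$

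*Moreover, $\sum_{k\ge k_0}w_k\lesssim D$.*

**Proof.** Optimality and (3.1) give

$$G(\sigma)+\sigma r(\sigma)+\tfrac\sigma6\|u(\sigma)-u(\sigma')\|_1^2\le G(\sigma')+\sigma r(\sigma'),$$
$$G(\sigma')+\sigma'r(\sigma')\le G(\sigma)+\sigma'r(\sigma).$$

Their sum gives the first part of (4.6), and the first of them gives the second part. Estimate (4.7) follows from $I/\kappa\preceq W(u(\sigma))\preceq CI$ and from (4.6) with $\sigma'=0$.

By Lemma 4.3 and (4.6),
$$w_k\le\tfrac12w_{k+J}+r(\sigma_{k+J})-r(\sigma_k).$$
Let $S$ be a finite sum of successive terms $w_k$ in one residue class modulo $J$. Bounding its last term by $D$ and telescoping, we get $S\le S/2+2D$. Hence $\sum_kw_k\le4JD$. ∎

Let $C_1\lesssim1$ be large enough for the absorptions in the next proof. By (4.4) there is $k_1\ge k_0$ with

$$k_1-k_0\lesssim N+\ln(k_0+2)\tag{4.8}$$

such that $k\ge N$, $s_k\ge C_1$ and $e_k\le k^{-5}$ for all $k\ge k_1$. Define

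$$\ell_k=\|g^k\|^2/\nu_k.$$

By (3.2), $g^k=\nabla L(y^k,\mu^k)-\nabla L(\bar x^k,\mu^k)-H_kd^k$. Thus $\ell_k$ measures the error in the secant equation.

**Lemma 4.5.** *For $k\ge k_1$ and every $\lambda\in U$,*

$$\delta_{k+1}\lesssim\big(\ell_k+\eta_k+w_k/\eta_k\big)\,e_k^2,\tag{4.9}$$

$$\|H_{k+1}-W(\lambda)\|_F^2\le\|H_k-W(\lambda)\|_F^2-\frac{\ell_k}4+C\Big(\|\lambda-u(\sigma_k)\|_1^2+\eta_k^2+\frac{w_k}{\eta_k}\Big).\tag{4.10}$$

**Proof.** We drop the index $k$ and write

$$\bar v=\bar x-x^*,\quad v=y-x^*,\quad u'=u(\sigma),\quad v'=v(\sigma),\quad h=\|\mu-u'\|_1,\quad\zeta=\nu/\sigma,\quad B=ke.$$

By Lemma 4.2, $e^2\lesssim\eta\sigma\lesssim e^2$, $\|\bar v\|\lesssim e$ and $0\le f(\bar x)-f^*\lesssim e^2$. Also $\eta\le\zeta$, $1/\eta\le s$ and $Ds\le4k$. Therefore

$$\sigma D/\alpha^2\lesssim B^2,\qquad B\le k^{-4},\qquad B^3/\sigma+B^4/\nu\lesssim\eta^2.\tag{4.11}$$

*(a) Rough bounds.* Lemma 3.2 gives $\langle\mu-u(0),l\rangle\ge-\sigma D$. Here
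$$\langle\mu,l\rangle=L(\bar x,\mu)-d^THd,\qquad\langle u(0),l\rangle\ge f^*-C(e^2+e\|d\|).$$
Using $H\succeq\alpha I$ to absorb the term $e\|d\|$, we obtain

$$f(\bar x)-L(\bar x,\mu)+d^THd\lesssim\sigma D/\alpha.$$

Hence $\|d\|+\|Hd\|+\|v\|\lesssim B$, and $y$ lies in the ball of H 4.1. By (3.2) and Taylor's formula,

$$\|a(\mu)\|\lesssim B,\qquad c(\mu)\lesssim B^2,\qquad f(y)-f^*\lesssim B^2.$$

In particular $\mu\in U$. Now (4.2) and (4.7) give

$$\sum_j(\mu_j+u_j')\big(|a_j^Tv|+|a_j^T\bar v|\big)\lesssim B^2.\tag{4.12}$$

Expand $\nabla L(y,\mu)$ and $\nabla L(\bar x,\mu)$ at $x^*$ and use (4.12). This yields

$$g=a(\mu)+W(\mu)v+O(B^2),\qquad g+Hd=W(\mu)d+O(B^2).\tag{4.13}$$

Since $\mu\in U$, we may add (4.5), taken at $\mu$, to the optimality condition of Lemma 3.2, taken at $u'$. With (3.1) we get

$$\tfrac13\sigma h^2\le\langle\mu-u',\ l-q(v')\rangle.\tag{4.14}$$

*(b) The length of the step.* Put $d'=v'-\bar v$ and $E^2=\sigma(\eta+w)$. By (4.7), the vectors $v'$, $\bar v$, $d'$ and $\nabla L(\bar x,u')$ are $O(E)$. Hence

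$$l_j-q_j(v')=f^*+\nabla f_j(\bar x)^T(d-d')+O(E^2).$$

The entries of $\mu-u'$ sum to zero, so (4.14) and (3.2) give

$$d^THd\le d^THd'+C(E\|d\|+E^2).$$

As $d^THd'\le\frac12d^THd+\|d'\|^2/(2\alpha)$, it follows that $\|d\|\lesssim E/\alpha$. Thus

$$\zeta\lesssim s^{1/4}(\eta+w).\tag{4.15}$$

*(c) The distance to the path.* Expanding at $y$ instead, we have

$$l_j=f^*+q_j(v)-\tfrac\kappa2(a_j^Tv)^2+O(\|d\|^2+B^3).$$

By (4.12) and (4.14),

$$\tfrac13\sigma h^2\le\langle\mu-u',q(v)-q(v')\rangle+C(h\|d\|^2+B^3).$$

Since $v'$ minimizes $\langle u',q(\cdot)\rangle$, we have $\langle u',q(v)-q(v')\rangle\ge0$. By H 4.2 and (4.13),

$$\langle\mu,q(v)-q(v')\rangle\le(\|g\|+CB^2)\|v-v'\|-\frac{\|v-v'\|^2}{2\kappa}.$$

Young's inequality now gives $\sigma h^2+\|v-v'\|^2\lesssim\|g\|^2+\|d\|^4/\sigma+B^3$. In view of (4.11) and $\eta\le\zeta$,

$$h^2+\|v-v'\|^2/\sigma\lesssim\zeta\ell+\zeta^2.\tag{4.16}$$

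Call the iteration *regular* if $w\le s^{-1/2}$. In that case $\zeta\lesssim s^{-1/4}$ by (4.15). Since $d=(v-v')+d'$, inequality (4.16) gives $\zeta\lesssim\zeta\ell+\zeta^2+\eta+w$. For large $C_1$ the term $\zeta^2$ is absorbed, and

$$\zeta\lesssim\zeta\ell+\eta+w.\tag{4.17}$$

Multiply by $\zeta\le1$ and apply Young's inequality. This gives $\zeta^2\lesssim\zeta\ell+(\eta+w)^2$. Every regular iteration therefore satisfies

$$h^2+\|v-v'\|^2/\sigma\lesssim\zeta\ell+\eta^2+w.\tag{4.18}$$

*(d) Proof of (4.9).* We always have $\delta_{k+1}\lesssim e^2$. If $\|v\|\le e$, Lemma 4.2 at $y$ shows that $\|\bar y-x^k\|\lesssim\|p\|$. Then $\bar y$ is a candidate, and $f(\bar y)-f^*\lesssim\|v\|^2$. In all cases, therefore,

$$\delta_{k+1}\lesssim\min\{e^2,\|v\|^2\}.$$

If the iteration is not regular, then $w/\eta\ge1$ and (4.9) follows. It also follows if $\ell\ge1/(2C)$, where $C$ is the constant in (4.17). In the remaining case (4.17) gives $\zeta\lesssim\eta+w$. Then (4.18) and (4.7) give

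$$\|v\|^2\lesssim\sigma(\eta\ell+\eta^2+w)\lesssim e^2(\ell+\eta+w/\eta).$$

*(e) Proof of (4.10).* For large $C_1$, the spectrum of $W=W(\lambda)$ lies in $[\alpha_{k+1},1/\alpha_{k+1}]$. So the projection in (2.4) does not increase the distance to $W$. The matrix added to $H$ in (2.4) has squared Frobenius norm at most $\ell$. With $b=g+Hd-Wd$, we obtain

$$\begin{aligned}\|H_{k+1}-W\|_F^2&\le\|H-W\|_F^2+2g^T(b-g)/\nu+\ell\\&\le\|H-W\|_F^2-\ell/2+2\|b\|^2/\nu.\end{aligned}$$

By (4.13) and (4.11),
$$\|b\|^2/\nu\lesssim h^2+\|\lambda-u'\|_1^2+\eta^2.$$
In a regular iteration, (4.18) gives $h^2\lesssim s^{-1/4}\ell+\eta^2+w$. For large $C_1$, the first of these terms contributes at most $\ell/4$. In any other iteration, $h^2\le4\le4w/\eta$. This proves (4.10). ∎

**Lemma 4.6.** *For $k>k_1$,*

$$\sum_{i=k_1}^{k-1}\big(\ell_i+\eta_i+w_i/\eta_i\big)\lesssim N\sqrt{s_k}\,\ln s_k.$$

**Proof.** Put $s=s_k$ and $\varepsilon=s^{-1/2}$. Comparison with an integral and Lemma 4.4 give

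$$\sum_{i=k_1}^{k-1}\eta_i\lesssim N\sqrt s,\qquad\sum_{i=k_1}^{k-1}w_i/\eta_i\lesssim D\sqrt s\,\ln s.\tag{4.19}$$

Cover $[0,D]$ by the intervals $[j\varepsilon,(j+1)\varepsilon)$, $j=0,1,\dots$. For each interval that meets the range of $r$, choose one $u(\sigma)$ with $r(\sigma)$ in that interval. Let $\lambda^i$ be the choice for the interval containing $r(\sigma_i)$. By (4.6),
$$\|\lambda^i-u(\sigma_i)\|_1^2\le6\varepsilon.$$

The function $r$ is nonincreasing, so $r(\sigma_{i'})\ge r(\sigma_i)$ whenever $i'\ge i+J$. Hence the sequence $r(\sigma_i)$ crosses each of the at most $D/\varepsilon$ endpoints in $(0,D]$ at most $J+1$ times. If a step crosses $M\ge1$ endpoints, then
$$\|\lambda^{i+1}-\lambda^i\|_1\le\sqrt{6(M+1)\varepsilon}\le4M\sqrt\varepsilon.$$
If it crosses none, then $\lambda^{i+1}=\lambda^i$. Consequently

$$\sum_i\|\lambda^{i+1}-\lambda^i\|_1\lesssim D/\sqrt\varepsilon=Ds^{1/4}.$$

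For $i\le k$ we have $\|H_i\|\le s^{1/8}$. So, for $\lambda,\lambda'\in U$,

$$\|H_i-W(\lambda)\|_F^2\lesssim ns^{1/4},$$
$$\big|\|H_i-W(\lambda)\|_F^2-\|H_i-W(\lambda')\|_F^2\big|\lesssim ns^{1/8}\|\lambda-\lambda'\|_1.$$

Sum (4.10) over $i$ with $\lambda=\lambda^i$, and use (4.19). The result is

$$\sum_{i=k_1}^{k-1}\ell_i\lesssim ns^{1/4}+nDs^{3/8}+k\varepsilon+N\sqrt s+D\sqrt s\,\ln s.$$

Since $k\varepsilon\le N\sqrt s$, the lemma follows. ∎

We can now prove the main result.

**Theorem 4.7.** *Let H 2.1 hold, and let $x^*$ be a K–T point satisfying H 4.1 and H 4.2. There is a number $C$, bounded by a universal polynomial in $\kappa$, with the following property. Suppose that $\|x^{k_0}-x^*\|\le1/C$ for some $k_0$, which is automatic if $x^*$ is an accumulation point. Then:*

*(i) For every iterate $x^k$ with $k>k_0$, inequality (1.4) holds, and*

$$\|x^k-x^*\|\le\Big(\frac{CN\sqrt{s_k}\,\ln s_k}{k-k_0}\Big)^{(k-k_0)/2}\|x^{k_0}-x^*\|.$$

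*(ii) Either Algorithm B stops at $x^*$, or $x^k\to x^*$ and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** (i) For $k_0\le i<k_1$ use $\delta_{i+1}\lesssim e_i^2$. By (4.8) and $k_0+2\le Ns_k$, there are at most $CN\ln s_k$ such indices. For $i\ge k_1$ use (4.9) and Lemma 4.6. Together these give

$$\sum_{i=k_0}^{k-1}\frac{\delta_{i+1}}{e_i^2}\lesssim N\sqrt{s_k}\,\ln s_k.\tag{4.20}$$

Since $e_{i+1}^2\lesssim\delta_{i+1}$, we obtain (1.4). The inequality of arithmetic and geometric means gives the second bound.

(ii) By Lemmas 4.2 and 4.3, the algorithm can stop only at $x^*$, and otherwise $x^k\to x^*$. In this part only, constants $K,K'$ may depend on the problem in any way.

Hoffman's lemma [22] states that the distance to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the residual. Apply it to
$$\Lambda=\{\lambda\in\Delta:\ a(\lambda)=0,\ c(\lambda)=0\}.$$
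Put $\rho=\|a(u(\sigma))\|+c(u(\sigma))\le1$. Since $R$ is Lipschitz and $r(0)=\min_\Lambda R$, we get $r(0)-r(\sigma)\le K\rho$. By (4.6) and (4.7),
$$\rho^2\lesssim G(\sigma)\le K\sigma\rho,$$
so $\rho\le CK\sigma$. Using (4.6) once more,

$$w_k+\|u(\sigma_k)-u(0)\|_1^2\le K'\sigma_k.$$

By Lemma 4.3, $\sigma_k$ tends to zero at least geometrically. Hence $\sum_kw_k/\eta_k$ and $\sum_k\|u(\sigma_k)-u(0)\|_1^2$ are finite. So is $\sum_k\eta_k^2$. Summing (4.10) with the fixed vector $\lambda=u(0)$ shows that $\sum_k\ell_k<\infty$. Now (4.9) gives $e_{k+1}^2\lesssim\delta_{k+1}=o(e_k^2)$. ∎

For strongly convex functions, all constants can be bounded from the initial data.

**Corollary 4.8.** *Let $\beta\ge1$. Suppose, for every $j$, that $I/\beta\preceq\nabla^2f_j\preceq\beta I$ on $R^n$, that $\nabla^2f_j$ is $\beta$-Lipschitz, and that $\|\nabla f_j(x^0)\|\le\beta$. Let $x^*$ be the minimizer of $f$. Then (1.5) holds for all iterates, with $C$ bounded by a universal polynomial in $\beta$. In particular, for $T>0$, the gap $f(x^k)-f^*$ is at most $\exp(-T)$ times its initial value after at most*

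$$CN+\frac{8T}{\ln(2+T/N)}$$

*iterations.*

**Proof.** Strong convexity gives $e_0\le2\beta^2$, $\delta_0\le\beta^3/2$ and $e_k^2\le2\beta\delta_k$. So H 4.1 and H 4.2 hold with $\kappa=4\beta^3$.

Testing (2.1) with the direction $(x^*-x^k)/(2\beta)$ gives $z_k\le-\delta_k/(4\beta)$. As in Lemma 4.2, $t_k\ge1/(2\beta)$. Thus
$$\delta_{k+1}\le\Big(1-\frac1{16\beta^2}\Big)\delta_k$$
for all $k$, and we may take $k_0\lesssim1$.

Use $\delta_{i+1}\le\delta_i$ for $i<k_0$. For $i\ge k_0$, use (4.20) and $e_i^2\le2\beta\delta_i$. This gives

$$\sum_{i=0}^{k-1}\frac{\delta_{i+1}}{\delta_i}\lesssim N\sqrt{s_k}\,\ln s_k.$$

If $k\ge N$, then $N/k\le4/s_k$, and the inequality of the means proves (1.5). If $k<N$, then (1.5) follows from monotonicity once $C\ge2$.

For $k\ge CN$, with a larger $C$, the factor in (1.5) is at most $s_k^{-k/4}$. Put $X=2+T/N$ and suppose also that $k\ge8T/\ln X$. Then $s_k\ge3+(X-2)/\ln X\ge\sqrt X$, so $s_k^{-k/4}\le\exp(-T)$. ∎

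The last example shows that a bound like (1.5) cannot be obtained by a finer analysis of the basic SQP iteration. It is in the spirit of the degenerate example in [3], but its solution is nondegenerate.

**Example 4.9.** Let $b_1,b_2,b_3$ be the standard basis of $R^3$, and let $P$ be the cyclic shift $b_1\mapsto b_2\mapsto b_3\mapsto b_1$. For $\varepsilon>0$ and $j=1,2,3$ put

$$Q=\begin{pmatrix}64&20&16\\20&73&36\\16&36&64\end{pmatrix},\qquad Q_j=P^{j-1}QP^{1-j},\qquad f_j(x)=\tfrac12x^TQ_jx-j\varepsilon.$$

The solution is $x^*=0$, where only $f_1$ is active. With $x^0=b_1$, Corollary 4.8 applies with $\beta=129$ for every $\varepsilon$.

Consider unit steps from (1.3). Take $H_0=Q_3$, and let each later $H_k$ be the exact Lagrangian Hessian at the previous QP multiplier. For $d=b_2/4-b_1$ we have $Q_3d=-Q_1b_1$. The three values $f_j(b_1)+\nabla f_j(b_1)^Td$ are

$$-27-\varepsilon,\qquad-28-2\varepsilon,\qquad-27.5-3\varepsilon.$$

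So $d$ solves (1.3) with only the first constraint active. Hence $x^1=b_2/4$ and $H_1=Q_1$. By cyclic symmetry and scaling, $x^{k+1}=Px^k/4$ as long as $16^{-k}>4\varepsilon$. As $\varepsilon\downarrow0$, the error ratio thus equals $1/4$ for arbitrarily many iterations. Algorithm B satisfies (1.5) on the whole family with a single constant $C$.
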